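# SHARP FOLDING THRESHOLDS IN BACKGAMMON-LIKE STOCHASTIC GAMES WITH JUMPS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study two-player win-or-lose games in which the winning probability may jump by up to $\delta$, and the holder of a doubling cube may use it at any position. For every raising cube and every number of remaining proposals, we find the best thresholds for accepting and folding that are valid in all such games. The case $\delta=0$ is the formula of Ju et al. For the standard cube, we show that the value converges as the number of doubles grows if $\delta\le4/27$, and can oscillate forever if $\delta>2/9$. For the same cube, we compute the doubling and folding thresholds to first order for random walks with small, bounded, symmetric, non-arithmetic steps. We also correct the threshold of Ju et al. for reducing cubes.

## CONTENTS

1. Introduction
2. Two-player games with bounded swings
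3. Two-player games with many doubles
4. Two-player games with random step sizes
5. Concluding remarks; limitations and future work

Appendix A. Proofs of auxiliary results

## 1. INTRODUCTION

1.1. **Background on the doubling cube.** Backgammon is a dice race played for a stake. The player who holds the doubling cube may offer to play on for twice as much. The opponent either folds and pays the present stake, or accepts and becomes the holder. How far ahead must the holder be before the offer should be made, and before it should be refused?

Keeler and Spencer [KS] showed that if the winning probability moves continuously, both answers are $4/5$. Ju, Leifer, Miller, Padmanabhan, Sun, Tichi, Tocher and Wallace [JL+] showed that if only $k$ doubles remain, both answers become
$$d_k=\frac45+\frac15\left(-\frac14\right)^k. \tag{1.1}$$
They extended this to other multipliers, and proposed models with sudden swings as a direction for further work.

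Swings have mostly been treated by approximation. Zadeh and Kobliska [ZK] introduced an effective doubling number for discontinuous games and used simulation. Janowski [Jan] interpolated between a continuous game and one in which the cube is worthless. Higgins [Hig] derived approximate thresholds for small random jumps. Tuck [Tuc] also studied backgammon-like games, though we have not been able to compare our results with his. Without any bound on the swings, it is folklore among players that the folding threshold lies between $3/4$ and $13/16$. We know of no earlier exact thresholds for a general bound on the swings.

1.2. **Stochastic games with jumps.**

1.2.1. *The game.* A player's *state* is their probability of winning under optimal play without a cube. A *game* is either of the following.

- A *finite game* has finitely many positions, and each terminal position is won by Player A or Player B. At any other position, a designated player picks one of finitely many moves, each a probability distribution for the next position. Play ends almost surely, whatever is picked.
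- A *martingale game* has no moves. Player A's state is a right-continuous martingale in $[0,1]$, in discrete or continuous time, which almost surely reaches $0$ or $1$. A position is a time together with the history so far, and statements about positions hold almost surely.

The game has *swing at most $\delta$* if no single step or jump changes the state by more than $\delta$. The Brownian game of [KS, JL+] has swing $0$.

1.2.2. *The cube and its value.* We use the $(x,y)$-cube of [JL+]: folding costs $x$ times the stake, and accepting multiplies the stake by $y$. The cube is *raising* if $0<x<y$ and $y>1$, *reducing* if $0<-x<y<1$, and *standard* if $(x,y)=(1,2)$. The holder may propose at any position, including a terminal one.

Fix a position with stake $1$, and let $p$ be the holder's state. Let $V_k$ be the holder's value when $k$ proposals remain in total. Let $V_k'$ be the value the opponent would have as holder of the cube. Then $V_0=2p-1$. For $k\ge1$, put
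$$T_k=-yV'_{k-1},\qquad G_k=\min\{x,T_k\}.$$
Thus $T_k$ is the worth of an accepted proposal. The number $V_k$ is the value of the game in which the holder may stop and collect $G_k$, and otherwise receives $\pm1$ at the end.

The opponent *should accept* if $T_k<x$ and *should fold* if $T_k>x$. The holder *should wait* if $G_k<V_k$, and proposing is *optimal* if $G_k=V_k$.

1.3. **Main results.** In Section 2, we allow an arbitrary swing. For a raising cube, put
$$\rho=\frac{y-x}{y(1+x)},\qquad \kappa=\frac{1+x}{y-x},\qquad M=\min\left\{1,\frac{1+x}2\right\},$$
$$\Phi(c)=\frac{c+\delta+\sqrt{(c+\delta)^2-4\kappa\delta(1-c)}}2,\qquad a(c,e)=e\,\frac{c-\kappa(1-c)}{e-\kappa(1-c)}.$$
Starting from $\ell_0=b_0=(1+x)/2$, define for $k\geq1$
$$\ell_k=1-\rho b_{k-1},\quad u_k=1-\rho\ell_{k-1},\quad b_k=\min\{M,\Phi(u_k)\},\quad w_k=a(\ell_k,b_k). \tag{1.2}$$

**Theorem 1.1.** *Fix a raising cube, $\delta\ge0$ and $k\ge1$. In a game with swing at most $\delta$, suppose that the holder has state $p$ and $k$ raises remain.*

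1. *The opponent should accept if $p<\ell_k$, and should fold if $p>u_k$.*
2. *The holder should wait if $p<w_k$. If $x\ge1$, raising is optimal whenever $p\ge u_k$.*
3. *Both thresholds in (1) are best possible. For every $p\in(\ell_k,u_k)$, there is a finite game with swing at most $\delta$ in which a raise made at state $p$ should be accepted if Player A makes it, and declined if Player B makes it.*

When $\delta=0$, all four sequences in (1.2) coincide and satisfy $d_k=1-\rho d_{k-1}$. We then recover (1.1) and its extension to raising cubes [JL+, Theorems 1.2 and 1.4]. For reducing cubes, the swing plays no role.

**Theorem 1.2.** *For a reducing cube, in every game and for every $k\ge1$, we have $V_k=(1+y)p-y$. The holder should wait at every state $p>0$.*

This contradicts the positive threshold in [JL+, Theorem 1.5]; see Remark 2.5.

In Section 3, we let the number of doubles grow. Put
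$$b=\frac{6+9\delta+\sqrt{36-12\delta+81\delta^2}}{15}\ \text{ if }\delta\le\frac3{10},\qquad b=1\ \text{ otherwise}. \tag{1.3}$$

**Theorem 1.3.** *For the standard cube, as $k\to\infty$,*
$$w_k\to w:=2-\frac{3b}2,\qquad \ell_k\to\ell:=1-\frac b4,\qquad u_k\to u:=\frac34+\frac b{16}.$$
*For each $\delta>0$, there is a game without moves and with swing at most $\delta$ in which the folding thresholds for the two players' doubles tend to $u$ and $\ell$.*

| $\delta$ | $0$ | $0.05$ | $0.1$ | $4/27$ | $\ge 3/10$ |
|---|---|---|---|---|---|
| $w$ | $4/5$ | $0.7583$ | $0.7133$ | $2/3$ | $1/2$ |
| $\ell$ | $4/5$ | $0.7931$ | $0.7855$ | $7/9$ | $3/4$ |
| $u$ | $4/5$ | $0.8017$ | $0.8036$ | $29/36$ | $13/16$ |

TABLE 1. Limiting thresholds for the standard cube. Decimals are rounded.

In (1.1), the advantage of having the last double fades as $k$ grows. With jumps, it can persist. We also consider *reactive games*: finite games in which an accepted double sends play to a prescribed position with the same states. That position may depend on the current position and the doubler, but not on $k$.

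**Theorem 1.4.** *Consider the standard cube, and put $\theta=(6b-4)/(4-3b)$.*

1. *If $\delta\le4/27$, then $V_k$ converges in every game with swing at most $\delta$. The error is $O(\theta^k)$, with $\theta<1$, if $\delta<4/27$. It is $O(1/k)$ if $\delta=4/27$. The implied constants depend only on $\delta$.*
2. *If $\delta>2/9$, there is a game without moves and with swing at most $\delta$ in which $V_k$ does not converge. In this game, a double at state $7/9$ should be declined for every odd $k$ and accepted for every even $k$.*
3. *For reactive games, $4/27$ is the exact critical swing: (1) remains true, and convergence can fail for every $\delta>4/27$.*

In Section 4, we randomize both the direction and the size of each step, as proposed in [JL+, Section 5]. Let $\xi$ be a symmetric random variable with $|\xi|\le1$. Assume it is *non-arithmetic*, meaning that it is not concentrated on any lattice $h\mathbb Z$. A *$(\xi,\delta)$-game* is a discrete-time martingale game with swing at most $\delta$ in which each step from a state in $[\delta,1-\delta]$ is a copy of $\delta\xi$, independent of the past.

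Let $H$ be the first positive value of a random walk from $0$ with steps $\xi$. Let $R$ have density $\mathbb P(H>r)/\mathbb EH$ on $r>0$, and let $m(q)$ be the $q$-quantile of $R$. With $d_k$ as in (1.1), put
$$\psi_q(z)=qz+\max\{-z,0\},\qquad L(q)=\mathbb E\,\psi_q(R-m(q)),$$
$$q_k=\frac{2(1-d_k)}{d_k},\qquad \gamma_k=\sum_{j=1}^{k-1}\left(-\frac14\right)^{k-j}\frac{L(q_j)}{q_j}.$$

**Theorem 1.5.** *Fix $\xi$ as above and $\eta>0$. For all sufficiently small $\delta>0$, the following hold for the standard cube in every $(\xi,\delta)$-game, simultaneously for all $k\ge1$.*

1. *The opponent should accept if $p<d_k+(\gamma_k-\eta)\delta$, and should fold if $p>d_k+(\gamma_k+\eta)\delta$.*
2. *The holder should wait if $p<d_k+(\gamma_k-m(q_k)-\eta)\delta$. Doubling is optimal if $p>d_k+(\gamma_k-m(q_k)+\eta)\delta$.*

Let $m$ be the median of $R$. As $k\to\infty$, the first-order folding threshold becomes $\frac45-\frac\delta5\mathbb E|R-m|$, and one doubles $m\delta$ earlier. Thus the principle of indifference of [KS, JL+] fails at first order. For comparison, the linear approximation in [Hig] gives the folding threshold $\frac45-\frac\delta8\mathbb E|\xi|$ to this order.

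## 2. TWO-PLAYER GAMES WITH BOUNDED SWINGS

2.1. **A comparison principle.** We use three standard facts about terminating stochastic games [FV] and optimal stopping [KaS, Appendix D].

- The values exist and satisfy the dynamic programming principle. In continuous time they have right-continuous versions.
- Each player can move so that their own state is a submartingale.
- The opponent can move so that $V_k$ is a supermartingale as long as the holder does not propose.

Optional stopping gives the following.

**Lemma 2.1.** *Suppose the opponent can move so that a bounded right-continuous process $Y$ is a supermartingale, $Y\ge G_k$ throughout play, and $Y\ge2p-1$ at the end. Then $V_k\le Y$ at the starting position.*

Since a holder is free never to use the cube, we always have
$$V_k\ge2p-1,\qquad G_k\le T_k\le y(2p-1). \tag{2.1}$$

2.2. **Raising cube.** Put $c_1=(x+y)/(2y)>1/2$, and define
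$$h_e(p)=\frac{(1+x)p}e-1,\qquad t_c(p)=y-(y-x)\frac{1-p}{1-c},\qquad g_c=\min\{x,t_c\}.$$
For $p\le e$, the line $h_e$ is the value to a holder who can collect $x$ exactly at state $e$. Describing a value by such a number $e$ is the idea behind the effective doubling number of [ZK]. We have $t_c(c)=x$, and
$$-y\,h_e(1-p)=t_{1-\rho e}(p). \tag{2.2}$$

The proof rests on the window of states in which raising is worth at least $h_e$. A window of width $\delta$ cannot be jumped over. The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Let $c_1\le c<1$. Then $c\le\Phi(c)\le c+\delta$. If $c\le e\le M$, then $g_c\ge h_e$ exactly on the window $[a(c,e),e]$, with equality at its endpoints, and $a(c,e)\ge1/2$. The window has width at most $\delta$ if $e\le\Phi(c)$, and width $\delta$ if $e=\Phi(c)$.*

**Lemma 2.3.** *For $k\ge1$, we have $c_1\le\ell_k\le u_k\le b_k\le M$ and $u_k<1$.*

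**Proposition 2.4.** *In every game with swing at most $\delta$,*
$$\min\{x,h_{b_k}(p)\}\le V_k\le h_{\ell_k}(p)\qquad(k\ge0), \tag{2.3}$$
$$t_{u_k}(p)\le T_k\le t_{\ell_k}(p)\qquad(k\ge1,\ p\ge1/2). \tag{2.4}$$

*Proof.* For $k=0$, both lines in (2.3) equal $2p-1$. Assume (2.3) for $k-1$. If $p\ge1/2$, then $1-p<b_{k-1}$, so
$$h_{b_{k-1}}(1-p)\le V'_{k-1}\le h_{\ell_{k-1}}(1-p).$$
By (2.2), this gives (2.4).

The line $h_{\ell_k}$ dominates $g_{\ell_k}$ by Lemma 2.2. It dominates $2p-1$ because $\ell_k\le(1+x)/2$. It therefore dominates $G_k$, by (2.4) when $p\ge1/2$ and by (2.1) otherwise. Lemma 2.1 gives the upper bound in (2.3).

For the lower bound, let the holder move so that their state is a submartingale. If $b_k=M$, the holder waits until the end and collects $\max\{1,x\}$ after a win. This yields at least $h_M(p)$.

Otherwise $b_k=\Phi(u_k)$. Put $a=b_k-\delta$. By Lemma 2.2 and (2.4), we have $G_k\ge\min\{x,h_{b_k}\}$ at all states in $[a,1]$. If $p\ge a$, the holder raises at once. If $p<a$, the holder raises when the state first becomes at least $a$. The swing bound places that state in $[a,b_k]$, where $G_k\ge h_{b_k}$. If this never happens, the holder receives $-1=h_{b_k}(0)$. By optional stopping, the expected payoff is at least $h_{b_k}(p)$. $\square$

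*Proof of Theorem 1.1.* Part (1) follows from (2.4) when $p\ge1/2$, and from (2.1) otherwise.

For (2), if $p<1/2$ then $G_k<2p-1\le V_k$. If $1/2\le p<w_k$, then
$$G_k\le g_{\ell_k}(p)<h_{b_k}(p)\le V_k.$$
If $p\ge u_k$, then $G_k=x$, which is the largest possible payoff when $x\ge1$.

For (3), fix $p_*\in(\ell_k,u_k)$. This forces $\delta>0$. Choose a finite set $N\subset[0,1]$ whose consecutive points are at most $\delta$ apart, and which contains
$$0,\quad 1,\quad p_*,\quad 1-p_*,\qquad\text{and}\qquad 1-\ell_j,\quad a(u_j,b_j),\quad b_j\quad(1\le j\le k).$$
The positions are the points of $N$. Player A wins at $1$ and loses at $0$. At any other point $z$, Player B picks points $z^-<z<z^+$ of $N$ within $\delta$ of $z$. Play moves to one of them, with mean $z$.

Whatever Player B picks, the position is a bounded martingale whose steps are bounded away from zero. So play ends almost surely, and the position equals Player A's state.

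We claim that for $0\le j\le k$ and holder's state at most $1/2$, the value $V_j$ is $h_{b_j}$ for Player A and $h_{\ell_j}$ for Player B. This holds for $j=0$. If it holds for $j-1$, then (2.2) shows that, at states at least $1/2$,
$$T_j=t_{u_j}\ \text{ for Player A},\qquad T_j=t_{\ell_j}\ \text{ for Player B}. \tag{2.5}$$

When Player B holds the cube, they pick nearest neighbors in $N$ and raise at their own state $\ell_j$, collecting $x$. This attains the upper bound in (2.3).

When Player A holds the cube, Player B picks nearest neighbors in $N\setminus(a(u_j,b_j),b_j)$. This is legal because the window has width at most $\delta$. At every state that can now be visited, $G_j\le h_{b_j}$. By Lemma 2.1, the lower bound in (2.3) is attained.

This proves the claim, and (2.5) with $j=k$ gives (3). $\square$

When $\delta=0$, the proposition gives $V_k=G_k=x$ at $p=\ell_k=w_k$. So this is the lowest state at which raising is optimal, including when $x<1$.

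2.3. **Reducing cube.**

*Proof of Theorem 1.2.* A holder at a won terminal position has value $1$. Hence, at a lost terminal position, $G_k=\min\{x,-y\}=-y$. Waiting until the end, and reducing only after a loss, yields at least $Y:=(1+y)p-y$.

Conversely, $Y\ge2p-1$, and (2.1) gives $G_k\le Y-(1-y)p$. Lemma 2.1 shows that $V_k=Y$. The same inequality shows that $G_k<V_k$ for $p>0$. $\square$

**Remark 2.5.** Take $(x,y)=(-1/4,1/2)$ and $k=1$. Then [JL+, Theorem 1.5] prescribes reducing at $p=1/4$, which is worth $-1/4$. Waiting is worth $-1/8$. The comparison made in the proof of that theorem is with never reducing. It omits reducing at state $0$, which the rules allow. The reducing case of [JL+, Theorem 1.3] fails in the same example.

## 3. TWO-PLAYER GAMES WITH MANY DOUBLES

From now on the cube is standard, so $\rho=1/4$, $\kappa=2$ and $M=1$.

3.1. **Walks on finite sets.** Let $S\subset[0,1]$ be a finite set containing $0,1/2,1$. In the *walk on $S$*, Player A's state starts anywhere in $[0,1]$. Until it reaches $0$ or $1$, it steps with mean zero to the nearest point of $S$ on its left or right. Put $S_A=S$ and $S_B=1-S$. For a player $X$, define
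$$F_X(s)=\max_{p\in S_X,\ p\ge1/2}\frac{\min\{2,\,3-2s(1-p)\}}p. \tag{3.1}$$

**Lemma 3.1.** *Let $s_0^A=s_0^B=2$, $s_k^A=F_A(s_{k-1}^B)$ and $s_k^B=F_B(s_{k-1}^A)$. When $X$ holds the cube, $V_k\le s_k^Xp-1$ for $p\in S_X$, and $V_k=s_k^Xp-1$ for all $p\le1/2$. The folding threshold for Player A's double is $1-1/(2s^B_{k-1})$, and symmetrically for Player B.*

*Proof.* We induct on $k$. When $s$ is the opponent's previous slope, the numerator in (3.1) is $1+G_k$. Taking $p=1$ shows that $s_k^X\ge2$. So the line $s_k^Xp-1$ dominates all payoffs on $S_X$, and Lemma 2.1 gives the upper bound.

From a point of $S_X\cap[0,1/2]$, the walk cannot skip a maximizer in (3.1). Doubling there attains the bound. From any other $p\le1/2$, one step leads into $S_X\cap[0,1/2]$, and by (2.1) doubling at once is no better. The threshold comes from solving $T_k=1$. $\square$

3.2. **Limiting thresholds.**

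*Proof of Theorem 1.3.* By (1.2), $b_{k+2}=\Psi(b_k)$, where $\Psi(\beta)=\min\{1,\Phi(3/4+\beta/16)\}$ maps $[3/4,1]$ into itself. The number $e=\Phi(c)$ satisfies
$$e^2-(c+\delta)e+2\delta(1-c)=0. \tag{3.2}$$
If $e<1$, Lemma 2.2 gives $e-\delta\ge1/2$ and $e\ge c$. Hence
$$0<\Phi'(c)=\frac{e+2\delta}{2e-c-\delta}\le4.$$
So $\Psi$ is a contraction with constant $1/4$.

Since $a(13/16,1)=7/10$, its fixed point is $1$ exactly when $\delta\ge3/10$. For $\delta\le 3/10$, substituting $c=3/4+e/16$ in (3.2) gives
$$15e^2-(12+18\delta)e+8\delta=0.$$
The product of the roots is at most $4/25$, so the fixed point is the larger root, which is (1.3). Therefore
$$b_k=b+O(2^{-k}), \tag{3.3}$$
and the three limits follow from (1.2).

For the example, we may assume $0<\delta\le3/10$. Then $b=\Phi(u)$, and
$$b-\delta=a(u,b)=\frac{b(4+3b)}{18b-8}=\frac7{10}+\frac{(1-b)(28-15b)}{5(18b-8)}\ge\frac7{10}.$$
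Choose $S$ with gaps at most $\delta$, disjoint from $(b-\delta,b)$, and containing
$$0,\quad 1-\ell,\quad \tfrac3{10},\quad \tfrac13,\quad \tfrac12,\quad \tfrac23,\quad \tfrac7{10},\quad b-\delta,\quad b,\quad 1. \tag{3.4}$$

For $s\in[2,8/3]$, the ratio in (3.1) increases up to $p=1-1/(2s)\ge3/4$ and decreases afterward. Thus $F_A$ and $F_B$ map $[2,8/3]$ into itself, and only points $p\ge7/10$ matter. At these points $2(1-p)/p\le6/7$, so both maps are contractions.

Lemma 2.2 gives $F_A(2/\ell)=2/b$ and $F_B(2/b)=2/\ell$. Hence $s_k^A\to2/b$ and $s_k^B\to2/\ell$. Lemma 3.1 completes the proof. $\square$

3.3. **The advantage of the last double.**

*Proof of Theorem 1.4.* (1) Increasing the opponent's value can only decrease the holder's value. Also $V_0\le V_j$ for every $j$. By induction,
$$V_0\le V_2\le V_4\le\cdots\le V_5\le V_3\le V_1. \tag{3.5}$$
Let $\Delta_k\ge0$ be the least number such that
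$$1+\max\{V_k,V_{k+1}\}\le(1+\Delta_k)\bigl(1+\min\{V_k,V_{k+1}\}\bigr)$$
at all positions and for both holders. Since $2p\le1+V_k\le8p/3$, we have $\Delta_k\le1/3$. By (3.5), all later values are within $2\Delta_k$ of $V_k$.

Fix $k\ge1$, and write $\{i,j\}=\{k,k+1\}$ with $i$ odd. Put
$$X=1+V_j,\quad Z=1+V'_{i-1},\quad \Delta=\Delta_{k-1},\quad \beta=\max\{b_{k-1},b_k,b_{k+1}\}.$$
Then
$$1+G_i=\min\{2,3-2Z\},\qquad X\ge1+G_j\ge\min\{2,3-2(1+\Delta)Z\}. \tag{3.6}$$

Suppose that $1+G_i>X$. Then $X<2$ and $Z<2$, so (2.3) gives
$$X+Z\ge\frac{2p}\beta+\frac{2(1-p)}\beta=\frac2\beta.$$
Together with $X<3-2Z$, this gives $X>4/\beta-3\geq1$. Now (3.6) yields
$$1+G_i\le X+(3-X)\frac\Delta{1+\Delta}\le\left(1+\frac{\theta_k\Delta}{1+\Delta}\right)X,\qquad \theta_k:=\frac{6\beta-4}{4-3\beta}.$$

The outer inequality is trivial if $1+G_i\le X$, so it holds everywhere. The opponent can make $X$ a supermartingale. Lemma 2.1 therefore gives
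$$\Delta_k\le\frac{\theta_k\Delta_{k-1}}{1+\Delta_{k-1}}. \tag{3.7}$$

By (3.3), $\theta_k=\theta+O(2^{-k})$, and $\theta\ge1/2$. So there is a constant $C=C(\delta)$ with $\theta_n\cdots\theta_k\le C\theta^{k-n+1}$ for all $1\le n\le k$. In particular, $\Delta_k=O(\theta^k)$.

On $[0,3/10]$, the number $b$ increases strictly with $\delta$, and it equals $8/9$ at $\delta=4/27$. Hence $\theta<1$ for $\delta<4/27$, and $\theta=1$ at $\delta=4/27$. In the latter case, either $\Delta_k$ is eventually zero, or (3.7) gives
$$\frac1{\Delta_k}\ge\frac1{\theta_k}\left(1+\frac1{\Delta_{k-1}}\right)\ge\sum_{n=1}^k\frac1{\theta_n\cdots\theta_k}\ge\frac kC.$$

(2) Choose $\beta\in(8/9,1)$ with $\beta\le2/3+\delta$. The walk on
$$S=\{0,\ 1-\beta,\ 1/3,\ 1/2,\ 2/3,\ \beta,\ 1\}$$
has swing at most $\delta$. For $s\in[2,8/3]$, formula (3.1) becomes
$$F_A(s)=F_B(s)=\max\{2/\beta,\ 9/2-s\}.$$
The slopes $s_0,s_1,\dots$ are therefore
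$$2,\quad \frac52,\quad \frac2\beta,\quad \frac92-\frac2\beta,\quad \frac2\beta,\quad \frac92-\frac2\beta,\quad\dots$$
They do not converge, and they lie alternately below and above $9/4$. At state $7/9$ we have $T_k=2-4s_{k-1}/9$. This is greater than $1$ for odd $k$ and less than $1$ for even $k$.

(3) In a reactive game, $V'$ is evaluated at the position to which an accepted double leads. The proofs of Proposition 2.4 and of (1) use only that the opponent's state there is $1-p$, and that this position is the same for every $k$. So they remain valid.

Now let $4/27<\delta\le3/10$, which suffices. Take $S$ as in (3.4), and put $\sigma_k=s_k^A$. Since $\sigma_k\to2/b$, the ordering (3.5) gives $\sigma_k\le2/b<9/4$ for even $k$.

Give each player $X$ two boards.

- On $X$'s *main board*, $X$'s state performs the walk on $S$.
- On $X$'s *approach board*, it performs the same walk while below $2/3$. From $2/3$, the next step leads to state $2/3$ of $X$'s main board.

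Suppose a double by $X$ on $X$'s approach board is accepted. If it was made at $2/3$, play passes to the other player's approach board, at that player's state $1/3$. If it was made lower, play passes to $X$'s main board. No other double changes the position.

Write $r_k/3-1$ for the holder's value at state $1/3$ of their own approach board. By symmetry it is the same for both players, and $r_k\ge r_0=2$. Doubling at $2/3$ is worth $\frac23(\frac92-r_{k-1})-1$. By Lemma 3.1, doubling earlier or passing to the main board is worth at most $\sigma_kp-1$. Optional stopping gives
$$\tfrac92-r_{k-1}\le r_k\le\max\{\sigma_k,\ \tfrac92-r_{k-1}\}.$$
By induction, $r_k\le2/b<9/4$ for even $k$, and $r_k\ge9/2-2/b>9/4$ for odd $k$. So the value does not converge. $\square$

## 4. TWO-PLAYER GAMES WITH RANDOM STEP SIZES

4.1. **A stopping problem near the threshold.** On the scale of one step, the holder wants to stop close to the folding threshold, and pays a linear penalty on either side. Solving such a problem through the limiting overshoot is the idea of the generalized parking problem of Woodroofe, Lerche and Keener [WLK]; see also [CI]. We need the following version for a walk with mean zero, which is proved in Appendix A.

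**Lemma 4.1.** *There are locally bounded Borel functions $W_q$ on $\mathbb R$, for $q\in[1/3,3/4]$, with the following properties. Write $J_q(z)=\mathbb EW_q(z+\xi)-W_q(z)$.*

1. *We have $W_q\le\psi_q$, with equality for $z\ge-m(q)$. We have $J_q\ge0$, with equality for $z\le-m(q)$.*
2. *As $z\to-\infty$, $W_q(z)\to L(q)$ uniformly in $q$.*
3. *For each sufficiently small $\eta>0$, there is $\epsilon>0$ such that, for all $q$, we have $\psi_q-W_q\ge\epsilon$ on $(-\infty,-m(q)-\eta]$ and $J_q\ge\epsilon$ on $[-m(q)+\eta,\eta]$.*

*Moreover, $m$ is continuous, and $L$ is $1$-Lipschitz with values in $[0,1]$.*

4.2. **First-order thresholds.**

*Proof of Theorem 1.5.* All error terms are as $\delta\to0$. They are uniform in $k$, in the position, and in the choice of $(\xi,\delta)$-game.

Induction in (1.2) gives $\ell_k\le d_k\le u_k$. Also $u_1=\ell_1$ and $b_k\le u_k+\delta$, so $u_{k+1}-\ell_{k+1}\le(u_k-\ell_k+\delta)/4$. Hence $\ell_k$, $u_k$ and $b_k$ all equal $d_k+O(\delta)$.

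*Step 1: an approximate value.* Let $c\in[\ell_k,u_k]\subset[3/4,13/16]$. For small $\delta$, the intermediate value theorem gives $q\in[1/3,3/4]$ with
$$qc+\delta L(q)=2(1-c).$$
Then $q=q_k+O(\delta)$. Put
$$e(c)=\frac{2(1-c)}q=c+\delta\frac{L(q_k)}{q_k}+O(\delta^2), \tag{4.1}$$
$$f_c(p)=1+\frac{q(p-c)-\delta W_q(z)}{1-c},\qquad z=\frac{p-c}\delta.$$

Replacing $W_q$ by $\psi_q$ in the last formula gives exactly $g_c(p)$. By Lemma 4.1, $f_c\ge g_c$, with equality for $p\ge c-\delta m(q)$. While the state is in $[\delta,1-\delta]$, its image under $f_c$ is a supermartingale. It is a martingale while the state is also below $c-\delta m(q)$. Finally,
$$f_c(p)=h_{e(c)}(p)+o(\delta)\qquad(p\le1/2). \tag{4.2}$$

We claim that for every $\zeta\ge0$,
$$\begin{aligned}G_k\le g_c+\zeta\ \text{ for }p\ge1/2&\ \Longrightarrow\ V_k\le f_c+\zeta+o(\delta),\\ G_k\ge g_c-\zeta\ \text{ for }p\ge1/2&\ \Longrightarrow\ V_k\ge f_c-\zeta-o(\delta).\end{aligned} \tag{4.3}$$
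If $p>1-\delta$, then $V_k=f_c=1$. If $p<\delta$, then $V_k=f_c+o(\delta)$ by (2.3) and (4.2). From any other state, run the game until it leaves $[\delta,1-\delta]$, and pay $V_k$ on exit.

Under the first hypothesis, every payoff is at most $f_c+\zeta+o(\delta)$. For $p<1/2$, this uses $G_k\le2p-1\le h_{e(c)}(p)$. The supermartingale property gives the first conclusion. For the second, double on first reaching a state at least $c-\delta m(q)$, and use the martingale property.

*Step 2: the folding threshold.* Let $c_k^-$ be the largest number, and $c_k^+$ the smallest, such that
$$t_{c_k^+}(p)\le T_k\le t_{c_k^-}(p)$$
for both holders at all positions with $1/2\le p\le7/8$. By (2.4), $\ell_k\le c_k^-\le c_k^+\le u_k$. Since $G_k=1$ above $7/8$, we have $g_{c_k^+}\le G_k\le g_{c_k^-}$ for all $p\ge1/2$.

Apply (4.3) with $\zeta=0$, then (4.2) and (2.2). For $p\le7/8$, the derivative $\partial t_c(p)/\partial c$ is negative and bounded away from zero. We obtain
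$$1-\tfrac14e(c_k^+)-o(\delta)\le c_{k+1}^-\le c_{k+1}^+\le1-\tfrac14e(c_k^-)+o(\delta).$$

Let $\omega_k=\max_\pm|c_k^\pm-d_k-\gamma_k\delta|$, so that $\omega_1=0$. We have $d_{k+1}=1-d_k/4$ and $\gamma_{k+1}=-\frac14(\gamma_k+L(q_k)/q_k)$. Thus (4.1) gives $\omega_{k+1}\le\omega_k/4+o(\delta)$. It follows that $\sup_k\omega_k=o(\delta)$. This proves (1) for $p\in[1/2,7/8]$, and Theorem 1.1 covers the other states.

*Step 3: the doubling threshold.* Take $c=c_k^-$. By Step 2, $G_k=g_c+o(\delta)$ for $p\ge1/2$. Hence $V_k=f_c+o(\delta)$ by (4.3). Fix a small $\eta>0$, and take $\epsilon$ from Lemma 4.1. The holder should wait when $p<1/2$, so assume $p\ge1/2$.

- If $z\le-m(q)-\eta$, then $V_k-G_k\ge\epsilon\delta-o(\delta)>0$. The holder should wait.
- If $-m(q)+\eta\le z\le\eta$, then waiting one step is worth
$$f_c(p)-\frac{\delta J_q(z)}{1-c}+o(\delta)\le G_k-\epsilon\delta+o(\delta)<G_k.$$
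Doubling is optimal.
- If $z>\eta$, then $p>c_k^+$ for small $\delta$. Thus $G_k=1$, and doubling is optimal.

Since $c=d_k+\gamma_k\delta+o(\delta)$, $m(q)=m(q_k)+o(1)$, and $\eta$ is arbitrary, this proves (2). $\square$

## 5. CONCLUDING REMARKS; LIMITATIONS AND FUTURE WORK

For raising cubes, jumps spread the single threshold of [JL+] into an interval of possible folding thresholds, and we determined this interval exactly. The principle of indifference is replaced by a window of raising states too wide to be jumped over.

The model still differs from backgammon in several ways.

- There are no gammons, and the cube always has a holder.
- The holder may propose at every position, and not only before their own roll.
- A single bound $\delta$ governs the whole game, although an endgame may swing far more than an opening.

Several questions remain open.

- For non-reactive games, Theorem 1.4 only places the critical swing in $[4/27,2/9]$.
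- We have not shown that the waiting threshold $w_k$ is best possible when $\delta>0$.
- For fixed $k$, our extremal game lets a player choose the steps. For games without moves, we proved sharpness only for the standard cube as $k\to\infty$.

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

*Proof of Lemma 2.2.* Put $r=\kappa(1-c)$. Since $c/(1-c)\ge(x+y)/(y-x)>\kappa$, we have $0<r<c$. The quadratic
$$Q(e)=e^2-(c+\delta)e+\delta r$$
satisfies $Q(c)=\delta(r-c)\le0$. So its larger root $\Phi(c)$ is real and at least $c$. The formula for $\Phi$ shows that it is at most $c+\delta$.

To the left of $c$, the function $g_c-h_e$ has slope $(1+x)(1/r-1/e)>0$. To the right, it has negative slope. It vanishes at $e$ and at $a=e(c-r)/(e-r)\in(0,c]$. This identifies the window. The claims about its width follow from
$$e-a-\delta=\frac{Q(e)}{e-r}.$$
Finally,
$$2a-1\le h_e(a)=g_c(a)\le t_{c_1}(a)=y(2a-1).$$
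Since $y>1$, this forces $a\ge1/2$. $\square$

*Proof of Lemma 2.3.* Suppose that $c_1\le\ell_{k-1}\le b_{k-1}\le(1+x)/2$, which holds for $k=1$. Since $1-\rho(1+x)/2=c_1$, we obtain
$$c_1\le\ell_k\le u_k\le1-\rho c_1<1.$$
As computed in [JL+, (3.4)],
$$\frac{1+x}2-(1-\rho c_1)=\frac{x^2(y^2-1)}{2y^2(1+x)}>0.$$
Hence $u_k<M$. Since $\Phi(u_k)\ge u_k$, we have $u_k\le b_k\le M$, which completes the induction. $\square$

*Proof of Lemma 4.1.* Let $H^-$ be the first nonpositive value, after time $0$, of the walk with steps $\xi$. Both $H$ and $H^-$ are almost surely defined, and both are bounded by $1$ in absolute value. We use two classical results [Fel, Chapters XI and XII].

- *Wiener–Hopf identity.* The laws $\mu,\mu_+,\mu_-$ of $\xi,H,H^-$ satisfy $\mu=\mu_++\mu_--\mu_+*\mu_-$.
- *Renewal theorem.* If $H$ is non-arithmetic, the overshoot of a distant level by sums of independent copies of $H$ converges in law to $R$.

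The first gives $1-\hat\mu=(1-\hat\mu_+)(1-\hat\mu_-)$ for the characteristic functions. So $H$ is non-arithmetic because $\xi$ is.

The density of $R$ is nonincreasing and supported in $[0,1]$. Its distribution function is therefore continuous, and strictly increasing from $0$ until it reaches $1$. Thus $m$ is positive and continuous. The quantile $m(q)$ minimizes $\mathbb E\psi_q(R-v)$ over $v\in[0,1]$. Hence $L$ is a minimum of affine functions of $q$ with values in $[0,1]$ and slopes in $[-1,1]$.

Let $H_1,H_2,\dots$ be independent copies of $H$. Define $W_q(z)$ as the expected value of $\psi_q$ at the first term of
$$z,\quad z+H_1,\quad z+H_1+H_2,\quad\dots$$
that is at least $-m(q)$. Overshoots are bounded by $1$, and each $\psi_q$ is $1$-Lipschitz. So the renewal theorem gives (2).

Next, put
$$\varphi_q(z)=\mathbb E\psi_q(z+H)-\psi_q(z)=\int_0^1\psi_q'(z+r)\,\mathbb P(H>r)\,dr=\mathbb EH\,\bigl(q-\mathbb P(R<-z)\bigr).$$
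This function is jointly continuous in $(q,z)$ and nondecreasing in $z$. It has the sign of $z+m(q)$, and it is strictly increasing on $[-m(q),0]$.

For $z\ge-m(q)$, we have $W_q(z)=\psi_q(z)$. For $z<-m(q)$, telescoping shows that $W_q(z)-\psi_q(z)$ is the expected sum of $\varphi_q$ over the terms before stopping. The expected number of these terms is finite, and every summand is negative. Therefore
$$W_q(z)-\psi_q(z)\le\varphi_q(z)<0\qquad(z<-m(q)). \tag{A.1}$$

Write $\varphi_q^+=\max\{\varphi_q,0\}$. In both cases, the definition of $W_q$ gives $\mathbb EW_q(z+H)-W_q(z)=\varphi_q^+(z)$. The Wiener–Hopf identity now yields
$$J_q(z)=\varphi_q^+(z)-\mathbb E\varphi_q^+(z+H^-). \tag{A.2}$$
Since $H^-\le0$, equations (A.1) and (A.2) prove (1).

For (3), take $\eta$ so small that $\mathbb P(H^-<-\eta)>0$. If $-m(q)+\eta\le z\le\eta$, then on this event $z+H^-<\min\{z,0\}$. Hence $\varphi_q^+(z+H^-)<\varphi_q^+(z)$ there, and (A.2) gives $J_q(z)>0$. Continuity and compactness make this bound uniform in $(q,z)$. Finally, for $z\le-m(q)-\eta$, (A.1) gives
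$$\psi_q(z)-W_q(z)\ge-\varphi_q(-m(q)-\eta).$$
The right side is positive and continuous in $q$, so it too is bounded away from zero. $\square$
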